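# Distance Approximation to Monotonicity by Random Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parnas, Ron and Rubinfeld proved that the distance of a function $f:[n]\to\mathbb{R}$ to monotonicity can be approximated to within a factor of 2 and an additive error $\delta$ in time $\tilde O((\log n)^7/\delta^4)$. We give a short, self-contained proof of this theorem, which also reduces the time to $O((\log n)/\delta^2)$. The algorithm performs a randomized binary search for a random index, ignoring every probe that contradicts an earlier pivot. The probability that this search fails lies between the distance to monotonicity and twice that distance, and its expected cost is $O(\log n)$. The failure probability is the only quantity that has to be estimated.

## 1 Introduction

A property testing algorithm [RS96, GGR98] reads a small part of an object and distinguishes objects that have a property from objects that are far from having it. Parnas, Ron and Rubinfeld [PRR04] formalized the more demanding task of *distance approximation*, in which the algorithm must estimate how far the object is from the property.

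Their main theorem on this task [PRR04, Theorem 1] concerns the fraction $\epsilon_{\rm mon}(f)$ of the values of $f:[n]\to\mathbb{R}$ that must be changed to make $f$ monotone. Using $\tilde O((\log n)^7/\delta^4)$ queries and time, they compute an estimate that lies, with probability at least $2/3$, between $\frac12\epsilon_{\rm mon}(f)-\delta$ and $\epsilon_{\rm mon}(f)+\delta$. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1 Our Results

**The theorem of [PRR04].** We obtain the same guarantee, for every $f$ and $\delta$, with $O((\log n)/\delta^2)$ queries and time in the worst case (Theorem 1). The only outside facts used are the inequalities of Markov and Chebyshev.

**A multiplicative estimate.** Changing the stopping rule gives an approximation factor arbitrarily close to 2, with no additive error, in expected time $O((\log n)/\epsilon_{\rm mon}(f))$ (Corollary 4).

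### 1.2 Techniques

Choose a random index as a *pivot*, discard all indices that are out of order with it, and recurse on both sides. The pivots form a monotone subsequence, so at least $\epsilon_{\rm mon}(f)n$ indices are discarded. In every out-of-order pair, each member is equally likely to discard the other, and an optimal correction of $f$ changes at least one of the two. Hence at most $2\epsilon_{\rm mon}(f)n$ indices are discarded in expectation.

The fate of one index is determined by one branch of the recursion, which can be generated by rejection sampling. Sampling is slow in an interval where few indices remain, but a random index is correspondingly unlikely to be one of them. These two effects cancel exactly.

### 1.3 Related Results and Previous Work

**Earlier proofs.** The proof in [PRR04] also splits indices and values recursively, and we follow its plan of analyzing a whole tree and then sampling from it. Its splits are made at approximate medians. It must therefore estimate medians and set sizes, treat sparse nodes separately, and control the errors over all levels.

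The simplest earlier proof that we know is due to Ailon, Chazelle, Comandur and Liu [ACCL07]. They mark an index if it is out of order with roughly half, or more, of some interval that begins or ends at it. One argument bounds the number of marked indices from below, and a charging argument bounds it from above. Whether an index is marked can be decided only approximately, by sampling intervals of geometrically increasing lengths. This calls for slack in the threshold and for tail bounds over all scales, inside an outer estimate of the fraction of marked indices. For a fixed factor greater than 2, their running time is $O(\epsilon^{-1}\log\log(\epsilon^{-1})\log n)$, where $\epsilon=\epsilon_{\rm mon}(f)$.

In the present proof, a sum of degrees replaces the charging argument, and the inner layer of estimation disappears. The basic procedure has no parameters and simulates the analyzed process exactly.

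Saks and Seshadhri [SS17] remove the factor 2 altogether, by a considerably more involved algorithm. Their time bound, $(1/\delta)^{O(1/\delta)}(\log n)^{O(1)}$, is not polynomial in $1/\delta$.

**Sources of the ideas.** The following ingredients come from earlier work.

- Testing monotonicity by binary search is due to Ergün et al. [EKK+00].
- Our pivots form a random greedy maximal independent set in the violation graph. Veldt [Vel22], building on [ACN08], proved that in any graph the complement of such a set is a 2-approximate vertex cover in expectation. The upper bound in Lemma 1 is a case of his theorem, and our direct proof uses the same symmetry as his proof by duality.
- Following an index through nested boxes is the interactive protocol of [SS17, Section 2]. There the splitting points are supplied by a prover, or are screened for quality by the algorithm. Here they are uniformly random and are never screened.
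- Dixit, Raskhodnikova, Thakurta and Varma [DRTV18] use a randomized binary search that samples past erased entries, and bound its cost in terms of the depth of the tree. Lemma 3 applies this accounting, with discarded indices in the role of erasures.

Our contribution is the observation that these ingredients combine into a distance approximation algorithm. We are not aware of an earlier appearance of this combination. Everything we need from them is proved below.

### 1.4 Organization

- **Section 2:** The problem and the model.
- **Section 3:** The algorithm, its analysis, and the multiplicative version.

## 2 Definition of the Problem

Let $[n]=\{1,\dots,n\}$, where $n\ge2$. Logarithms are to base 2. A function $g:[n]\to\mathbb{R}$ is *monotone* if $g(1)\le\dots\le g(n)$.

**Definition 1 (Distance to Monotonicity)** *For $f:[n]\to\mathbb{R}$, let $\epsilon_{\rm mon}(f)$ be the minimum of $\frac1n|\{y: f(y)\ne g(y)\}|$ over all monotone functions $g$.*

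The values of $f$ need not be distinct. As usual, each of the following takes unit time: querying $f$, comparing two values, performing an arithmetic operation, and drawing a uniform index from an interval.

## 3 Distance Approximation to Monotonicity

**Theorem 1** *Given $0<\delta<1$ and query access to $f:[n]\to\mathbb{R}$, Algorithm 1 below computes a number $\hat\epsilon$ that satisfies*
$$\tfrac12\,\epsilon_{\rm mon}(f)-\delta\;\le\;\hat\epsilon\;\le\;\epsilon_{\rm mon}(f)+\delta$$
*with probability at least $2/3$. In the worst case it uses $O((\log n)/\delta^2)$ queries and time.*

Throughout this section $f$ is fixed and $\epsilon=\epsilon_{\rm mon}(f)$. The *violation graph* of $f$ [DGL+99] has vertex set $[n]$, and two indices $y<z$ are *neighbors* in it if $f(y)>f(z)$.

### 3.1 The Pivot Tree

A *box* is a pair $v=(I,J)$, where $I=I(v)$ is an interval of indices and $J$ is an interval of real numbers. Its *contents* are
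$$S(v)=\{y\in I: f(y)\in J\}.$$
Each $p\in S(v)$ determines two smaller boxes,
$$v_p^-=\big(I\cap(-\infty,p),\ J\cap(-\infty,f(p)]\big),\qquad v_p^+=\big(I\cap(p,\infty),\ J\cap[f(p),\infty)\big).$$
The set $S(v)$ is the disjoint union of $\{p\}$, $S(v_p^-)$, $S(v_p^+)$, and the set of neighbors of $p$ in $S(v)$.

The following random tree is used only in the analysis.

**Definition 2 (Pivot Tree)** *The root is the box $([n],\mathbb{R})$. Each node $v$ chooses a* pivot *$p$ uniformly from $S(v)$ and* discards *the set $D(v)$ of neighbors of $p$ in $S(v)$. Its children are those of $v_p^-$ and $v_p^+$ whose contents are non-empty.*

For each index $x$, the nodes $v$ with $x\in S(v)$ form a path from the root. At the last node of this path, $x$ is either the pivot or is discarded. In particular, the sets $D(v)$ are disjoint. Let $D$ be their union.

### 3.2 The Pivot Tree and Monotonicity

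**Lemma 1** $\ \epsilon n\le \mathrm{E}|D|\le 2\epsilon n$.

**Proof:** Below a node with pivot $p$, all indices in the left subtree are smaller than $p$ and have values at most $f(p)$. All indices in the right subtree are larger than $p$ and have values at least $f(p)$. Hence $f$ is monotone on the set of pivots. Give each discarded index the value of the nearest pivot to its left, or of the leftmost pivot if there is none. The resulting function is monotone, so $|D|\ge\epsilon n$ always.

For the upper bound, let $B$ be the set of $\epsilon n$ indices on which $f$ differs from some closest monotone function. Every edge of the violation graph has an endpoint in $B$. Consider a node $v$ just before it chooses its pivot. Let $e$ be the number of edges inside $S(v)$, and let $d(y)$ be the number of neighbors of $y$ in $S(v)$. An index $y\in S(v)$ is discarded at $v$ with probability $d(y)/|S(v)|$, and
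$$\sum_{y\in S(v)}d(y)\;=\;2e\;\le\;2\sum_{y\in S(v)\cap B}d(y).$$
Thus, conditioned on all earlier choices, $\mathrm{E}|D(v)|\le2\,\mathrm{E}|D(v)\cap B|$. Summing over the nodes, level by level, gives
$$\mathrm{E}|D|\le 2\,\mathrm{E}|D\cap B|\le2|B|=2\epsilon n.\qquad\blacksquare$$

We also need the standard bound on the height of a random search tree. Discarding indices does not harm it.

**Lemma 2** *The expected number of levels in the pivot tree is at most $4\log n+4$.*

**Proof:** Let $\Phi_h$ be the sum of $|S(v)|^2$ over the nodes in level $h$, so that $\Phi_0=n^2$. If $|S(v)|=s$ and the pivot is the $j$th smallest index in $S(v)$, then the two smaller boxes contain at most $j-1$ and $s-j$ indices. Since
$$\frac1s\sum_{j=1}^{s}\big((j-1)^2+(s-j)^2\big)\le\frac23s^2,$$
we have $\mathrm{E}[\Phi_h]\le n^2(2/3)^h$. A non-empty level has $\Phi_h\ge1$, so by Markov's inequality the expected number of levels is at most
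$$\sum_{h\ge0}\min\{1,\,n^2(2/3)^h\}\;\le\;\lceil4\log n\rceil+3,$$
where we used $(2/3)^4<1/4$. ■

### 3.3 The Distance Approximation Algorithm

The next procedure generates only the path of a single random index.

**Procedure 1 (Search for a random index)**

1. Select $x\in[n]$ uniformly, query $f(x)$, and set $v=([n],\mathbb{R})$.
2. Repeat:
   - (a) Write $v=(I,J)$. Query uniform, independent indices from $I$ until an index $p$ with $f(p)\in J$ is found.
   - (b) If $p=x$, return 0. If $p$ is a neighbor of $x$, return 1.
   - (c) Replace $v$ by $v_p^-$ if $x<p$, and by $v_p^+$ if $x>p$.

A box is stored by its four endpoints, so the procedure spends constant time per query.

**Lemma 3** *Procedure 1 returns 1 with probability $\mu\in[\epsilon,2\epsilon]$. Its expected number of queries is at most $q=4\log n+5$.*

**Proof:** Fix $x$. The procedure maintains $x\in S(v)$, so $S(v)$ is never empty. Conditioned on the past, Step (a) produces a uniform element of $S(v)$ and makes $|I(v)|/|S(v)|$ queries in expectation. The boxes and pivots of the procedure are therefore distributed exactly as those on the path of $x$ in the pivot tree, and returning 1 corresponds to $x\in D$. Averaging over $x$ gives $\mu=\mathrm{E}|D|/n$, which lies in $[\epsilon,2\epsilon]$ by Lemma 1.

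By the same correspondence, the expected total number of queries made in Step (a) is
$$\frac1n\sum_{x\in[n]}\mathrm{E}\Bigg[\sum_{v:\,x\in S(v)}\frac{|I(v)|}{|S(v)|}\Bigg]\;=\;\mathrm{E}\Bigg[\sum_v\frac{|I(v)|}{n}\Bigg].$$
The intervals $I(v)$ in any one level are disjoint, so each level contributes at most 1 to the last sum. By Lemma 2, its expectation is at most $4\log n+4$. Step 1 adds one query. ■

**Algorithm 1 (Distance approximation)**

1. Run Procedure 1 independently $m=\lceil1/\delta^2\rceil$ times. If the total number of queries is about to exceed $4mq$, stop and output 0.
2. Otherwise, output half the fraction of runs that returned 1.

**Proof of Theorem 1:** The cutoff bounds the queries and the time by $O(mq)=O((\log n)/\delta^2)$.

Let $Z$ be the value that would be output if there were no cutoff. It has mean $\mu/2\in[\epsilon/2,\epsilon]$ and variance $\mu(1-\mu)/(4m)\le\delta^2/16$. By Chebyshev's inequality, $|Z-\mu/2|>\delta$ with probability at most $1/16$. By Lemma 3 and Markov's inequality, the cutoff takes effect with probability at most $1/4$. Hence, with probability at least $11/16>2/3$, the output equals $Z$ and lies in $[\epsilon/2-\delta,\ \epsilon+\delta]$. ■

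### 3.4 A Multiplicative Estimate

The same procedure gives the approximation guarantee of [ACCL07], with an expected running time that is free of their factor $\log\log(1/\epsilon)$.

**Corollary 4** *Suppose that $\epsilon>0$. Given $0<\tau<1/2$, and without knowing $\epsilon$, one can compute in expected time $O((\log n)/(\tau^2\epsilon))$ a number that lies in $[(\frac12-\tau)\epsilon,\ \epsilon]$ with probability at least $2/3$.*

**Proof:** Repeat Procedure 1 until $k=\lceil3/\tau^2\rceil$ runs have returned 1. Let $N$ be the number of runs, and output $(1-\tau)k/(2N)$.

The variable $N$ is a sum of $k$ independent geometric variables, so it has mean $k/\mu$ and variance at most $k/\mu^2$. By Chebyshev's inequality, $|N-k/\mu|\le\tau k/\mu$ with probability at least $2/3$. In that case the output is at most $\mu/2\le\epsilon$ and at least $\frac{1-\tau}{1+\tau}\cdot\frac\mu2\ge(\frac12-\tau)\epsilon$.

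Whether a run takes place depends only on the earlier runs. The expected number of queries is therefore at most $q\,\mathrm{E}[N]\le qk/\epsilon$. ■
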